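# What task–feature alignment is worth: a square-root law for linear meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning an $r$-dimensional task subspace of $\mathbb R^d$ takes about $dr$ samples in the worst case. Sun et al. (2021) showed that fewer suffice when the tasks are aligned with the features, but their saving comes from the features having low effective dimension. We ask what alignment is worth by itself. We determine the minimax error, up to logarithmic factors, as a function of the feature spectrum, the degree of misalignment and the amount of unlabeled data. The error is governed by the number of feature eigenvalues that fit in a narrow window. Suppose the task covariance commutes with an unknown feature covariance whose eigenvalues are evenly spaced in $[1,2]$. Then the sample complexity drops from $dr$ to $d\sqrt r$, and with two samples per task it drops from $dr^2$ to $dr$. An estimator that bands a moment matrix in the eigenbasis of the sample feature covariance attains these rates. For such spectra we also obtain the minimax few-shot risk over all learners, including overparameterized ones.

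## 1. Introduction

A linear meta-learner observes $T$ regression tasks with $m$ samples each. It looks for a representation $\Lambda\in\mathbb R^{r\times d}$ on which a new task can be learned from few samples. When the task vectors span $r$ dimensions evenly and the signal-to-noise ratio is constant, the total sample size $N=Tm$ must be of order $d(r+r^2/m)$ (Niu et al., 2024).

Sun et al. (2021) explain how one can succeed with less: the task covariance $\Sigma_\beta$ may be *aligned* with the feature covariance $\Sigma_X$. If the tasks lie in the leading eigenspace of an approximately low-rank $\Sigma_X$, then $d$ is replaced by the effective rank of $\Sigma_X$. They also compare two kinds of estimators, the method of moments (MoM) on labeled data and PCA on the features alone.

This explanation combines two assumptions, alignment and low-dimensional features. To separate them, let $\Sigma_\beta$ commute with an unknown $\Sigma_X$ whose eigenvalues are evenly spaced in $[1,2]$. The effective rank is of order $d$, so the MoM guarantees do not improve. The eigengaps are $1/d$, so PCA does not resolve individual eigenvectors until $N$ is of order $d^2$. This raises two questions.

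**Q1:** Does alignment save samples when no feature direction can be discarded?

**Q2:** Which property of $\Sigma_X$ determines the saving, and how much misalignment does it survive?

**Contributions:** We answer both under the assumptions of Section 2.

• **Representation learning:** The minimax squared error is $d_{\rm eff}/n_{\rm eff}$ up to logarithmic factors, and up to constants in a wide range (Theorems 1 and 2). Here $n_{\rm eff}=N/(r+r^2/m)$, and $d_{\rm eff}$ is the largest number of log-eigenvalues of $\Sigma_X$ in a window of explicit width. In the example above, the sample complexity is
$$d\sqrt{r+r^2/m}\qquad\text{instead of}\qquad d\,(r+r^2/m).$$
The estimator combines PCA with MoM and needs two eigendecompositions. Under exact alignment it uses no information about the spectrum.

• **Few-shot learning:** For evenly spread spectra, the same quantity determines the minimax risk on a new task (Theorem 3). The lower bound covers every learner, so widening or shaping the representation cannot improve the order.

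**Notation:** Our $T,m,N,r$ are the $n_{\rm task},n_{\rm spt},n_{\rm tot},r_t$ of Sun et al. We write $\|\cdot\|$ for the operator or Euclidean norm, $\circ$ for the entrywise product, and $\|\xi\|_{L^p}=(\mathbb E\|\xi\|^p)^{1/p}$. For a projector $P$, let $P^\perp=I-P$. The letters $c,C$ denote positive absolute constants, and $\asymp$ hides only such constants.

### 1.1. Prior Art

Kong et al. (2020) and Tripuraneni et al. (2021) analyze MoM with isotropic features, and Sun et al. (2021) treat general covariances. Niu et al. (2024) obtain the minimax squared error $d/n_{\rm eff}$ for well-conditioned tasks. Cai et al. (2026) extend sharp rates to ill-conditioned tasks. In the example above, none of these guarantees is better than $d/n_{\rm eff}$.

Exact alignment has classical relatives in predictor envelopes (Cook et al., 2013) and common principal components (Flury, 1984). Their likelihood theory already adds up the information from the two sources, for fixed $d$ and $N\to\infty$. We need $N\ll d^2$, where each sample eigenvector mixes many population eigenvectors (see Ledoit & Péché, 2011).

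Banding in a known coordinate order is due to Bickel & Levina (2008), and Cai et al. (2010) analyze a taper as an average of blocks. Banding one matrix in the eigenbasis of another by time averaging appears in work on almost commuting matrices (Hastings, 2009). Our key perturbation bound adapts an idea of Black et al. (2025) for random Schrödinger operators: square-root cancellation in the first Dyson term, together with the group law, controls the whole propagator (see also Hernández, 2025).

## 2. Problem Setup

**Definition 1** ***Representation learning: data.*** *Draw $\beta_1,\dots,\beta_T\sim\mathcal N(0,\Sigma_\beta)$. Task $t$ has $m\ge2$ samples $(x,y)$, with $x\sim\mathcal N(0,\Sigma_X)$ and $y=x^\top\beta_t+\mathcal N(0,\sigma^2)$. We also observe $n_u\ge N$ unlabeled features from $\mathcal N(0,\Sigma_X)$. All draws are independent.*

The setting without unlabeled data corresponds to $n_u=N$. For upper bounds, discard the labels of half of the tasks, which changes only constants. Lower bounds with $n_u=N$ hold a fortiori.

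**Definition 2** ***Aligned models.*** *Fix $\mu_1\ge\dots\ge\mu_d>0$, an integer $1\le r\le d/4$, and $\rho\ge0$. The class $\mathcal F(\mu,r,\rho)$ consists of the models with $\sigma\le1$ such that:*

1. *$\Sigma_X$ has eigenvalues $\mu_j$ and arbitrary eigenvectors.*
2. *$\Gamma=\Sigma_X^{1/2}\Sigma_\beta\Sigma_X^{1/2}$ has rank $r$, with nonzero eigenvalues in $[1/r,2/r]$.*
3. *The projector $P$ onto the range of $\Gamma$ satisfies $\|P\log\Sigma_X-(\log\Sigma_X)P\|\le\rho$.*

Commuting covariances, for which Sun et al. compute their optimal representation, have $\rho=0$. For large $\rho$ the third condition is void. If $\Sigma_X$ has rank $r_f<d$, then any $r_f$ samples reveal its range, and everything below applies with $r_f$ in place of $d$. Put $\kappa=\mu_1/\mu_d$ and $L=1+\log\kappa$.

**Definition 3** ***Error of a representation.*** *For $\Lambda\in\mathbb R^{r\times d}$ of rank $r$, let $P_\Lambda$ project onto the range of $\Sigma_X^{1/2}\Lambda^\top$. The error of $\Lambda$ is $\|P_\Lambda-P\|$.*

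This is the sine of the largest principal angle, measured in the inner product that governs prediction.

**Definition 4** ***Effective dimension.*** *Let*
$$D(b)=\max_{x\in\mathbb R}\#\{j:\log\mu_j\in[x,x+b]\},\qquad n_{\rm eff}=\frac{N}{r+r^2/m}.$$
*Let $b_*$ be the smallest $b>0$ such that*
$$b^2\ \ge\ \frac{n_{\rm eff}}{n_u}+\frac{\rho^2n_{\rm eff}}{D(b)},\tag{2.1}$$
*and set $d_{\rm eff}=D(b_*)$.*

The smallest solution exists because $D$ is nondecreasing and right-continuous. We call the spectrum *spread* if $\frac1{2d}\le\log(\mu_j/\mu_{j+1})\le\frac2d$ for all $j<d$. An example is $\mu_j=2-j/d$.

## 3. Main Results

The following heuristic motivates the estimator. Consider a small rotation mixing two eigenvectors of $\Sigma_X$ whose log-eigenvalues differ by a small amount $g$, where only one of the two is a task direction. The features carry information of order $n_ug^2$ about this rotation, and the labels carry information of order $n_{\rm eff}$. Labels are therefore needed only for pairs with $g\le\sqrt{n_{\rm eff}/n_u}$, and the other entries of the moment matrix should be discarded.

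We discard them smoothly, using Bohman's window
$$K(u)=\Big((1-|u|)\cos\pi u+\tfrac1\pi\sin\pi|u|\Big)\mathbf 1\{|u|\le1\}.$$
For a symmetric matrix with eigendecomposition $H=\sum_ih_iv_iv_i^\top$, define
$$\Phi_H(Y)=\sum_{i,j}K\Big(\frac{h_i-h_j}{b}\Big)\,v_iv_i^\top Yv_jv_j^\top .$$

**Algorithm 1** Banded method of moments

**Require:** Data as in Definition 1, rank $r$, bandwidth $b$.

1. Let $S=n_u^{-1}\sum xx^\top$, summed over the unlabeled features. If $S$ is singular, return any $\Lambda$.
2. From each task take disjoint batches $(X_t,y_t)$ and $(X_t',y_t')$ of $\lfloor m/2\rfloor$ samples. Set $a_t=X_t^\top y_t/\|y_t\|$, and define $a_t'$ likewise.
3. Form $\hat M=\frac1{2T}\sum_t(a_ta_t'^\top+a_t'a_t^\top)$.
4. Let $\hat U$ hold the top $r$ eigenvectors of $\Phi_{\log S}(S^{-1/2}\hat MS^{-1/2})$.

**Return:** $\Lambda=\hat U^\top S^{-1/2}$.

Steps 2 and 3 are the split-batch MoM of the works above, with normalized labels. The new step is the banding.

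### 3.1. Representation learning

**Theorem 1** *Let $\varepsilon=(d_{\rm eff}+\log d)/n_{\rm eff}$ and suppose $T\ge Cr\log^2N$. For every model in $\mathcal F(\mu,r,\rho)$, Algorithm 1 with $b=b_*$ satisfies*
$$\mathbb E\|P_\Lambda-P\|^2\le C\big(L^3\varepsilon+\varepsilon^2\log^2d\big).$$

**Theorem 2** *Suppose $d_{\rm eff}\ge2$. For every estimator there is a model in $\mathcal F(\mu,r,\rho)$ on which, with probability at least $1/5$,*
$$\|P_\Lambda-P\|^2\ge c\min\{1,\ d_{\rm eff}/n_{\rm eff}\}.$$
*If the spectrum is spread and $d_{\rm eff}\ge32$, the same holds for the average error $\frac1{2r}\|P_\Lambda-P\|_F^2$.*

Since the error is at most one, the two bounds differ by a factor $O(L^3\log^2d)$ at most. They match up to constants when $\kappa$ is bounded and $\log d\le d_{\rm eff}\le n_{\rm eff}/\log^2d$. For $\rho=0$, the bandwidth $b_*=\sqrt{n_{\rm eff}/n_u}$ is the same for all spectra.

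**Example 1** *(Flat spectrum) If $\Sigma_X=I$, then $d_{\rm eff}=d$, which is the rate of Niu et al. If $\Sigma_X=\mathrm{diag}(I_{r_f},0)$, as in Table 1 of Sun et al., then $d_{\rm eff}=r_f$. For these spectra alignment gives nothing beyond dimension reduction.*

**Example 2** *(Spread spectrum) Here $D(b)\asymp1+d\min\{b,1\}$, and (2.1) gives*
$$\frac{d_{\rm eff}}{n_{\rm eff}}\asymp\min\Big\{\frac d{n_{\rm eff}},\ \ \frac1{n_{\rm eff}}+\frac{d}{\sqrt{n_{\rm eff}\,n_u}}+\Big(\frac{\rho\,d}{n_{\rm eff}}\Big)^{2/3}\Big\}.$$
*The term $d/\sqrt{n_{\rm eff}n_u}$ is the geometric mean of the squared errors of MoM and of the sample covariance. The same formula holds for power laws $\mu_j=j^{-a}$, with constants depending on $a>0$.*

| spectrum and alignment | $m=2$ | $m\ge r$ |
|---|---|---|
| flat, or no alignment (known) | $dr^2$ | $dr$ |
| spread, misalignment $\rho\le1$ | $dr+\rho\,dr^2$ | $d\sqrt r+\rho\,dr$ |
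| spread, exactly aligned | $dr$ | $d\sqrt r$ |

*Table 1.* Total sample size that is necessary and sufficient for a small constant error, up to logarithmic factors. There is no unlabeled data, and $T\ge Cr\log^2N$.

The main step toward Theorem 1 concerns the imaginary powers $S^{it}=e^{it\log S}$. Let $E=\Sigma_X^{-1/2}S\Sigma_X^{-1/2}-I$ and $\Omega=\{\|E\|\le1/2\}$.

**Lemma 1** *Suppose $n_u\ge d$ and put $\eta=\sqrt\varepsilon+\varepsilon(L+\log d)$. For all $t\in\mathbb R$,*
$$\big\|(S^{it}-\Sigma_X^{it})\mathbf 1_\Omega\big\|_{L^2}\le C(1+b_*|t|)\,\eta .$$

**Remark 1** *For a spread spectrum, $\rho=0$ and $t=1/b_*$, the leading term is $\sqrt{td/n_u}$ up to the additive $\log d$. The Lipschitz bound $t\|\log S-\log\Sigma_X\|$ gives only $t\sqrt{d/n_u}$. Using it would yield $dr^{2/3}$ samples instead of the optimal $d\sqrt r$.*

### 3.2. Few-shot learning

A new task $\beta\sim\mathcal N(0,\Sigma_\beta)$ comes with $n_{\rm fs}$ samples. A *learner* is any map from these samples and the data of Definition 1 to an estimate $\hat\beta$. Its excess risk is $\mathbb E(\hat\beta-\beta)^\top\Sigma_X(\hat\beta-\beta)$.

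**Theorem 3** *Let $n_{\rm fs}\ge2r+2$.*

*(a) Under the assumptions of Theorem 1, least squares on the features $\Lambda x$ has excess risk at most*
$$\frac{2r}{n_{\rm fs}}+C\big(L^3\varepsilon+\varepsilon^2\log^2d\big).$$

*(b) Suppose the spectrum is spread, $d_{\rm eff}\ge32$ and $n_{\rm fs}\le n_{\rm eff}$. Then every learner has worst-case excess risk over $\mathcal F(\mu,r,\rho)$ at least*
$$c\min\Big\{1,\ \frac r{n_{\rm fs}}+\frac{d_{\rm eff}}{n_{\rm eff}}\Big\}.$$

In particular, take exact alignment, $m\ge r$ and no unlabeled data. Where both parts apply, the minimax risk is $r/n_{\rm fs}+d\sqrt r/N$, capped at one and up to logarithmic factors.

## 4. Conclusion

Alignment saves samples even when the features are full-dimensional and well-conditioned. The labels only need to separate directions whose feature variances are nearly equal, and the number of such directions replaces $d$ in the minimax rate.

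Our analysis assumes Gaussian data and a well-conditioned $\Gamma$, and the lower bounds use constant noise. For $\rho>0$ the bandwidth depends on $\rho$ and on the spectrum. We leave open its adaptive choice, as well as the rate when the tasks are also known to avoid a long tail of small feature eigenvalues.

## Organization of the appendix

Sec. A proves Lemma 1 and Theorem 1, Sec. B proves Theorem 2, and Sec. C proves Theorem 3. We use four standard facts.

- **(F1)** Let $G$ be a centered Gaussian $p\times q$ matrix whose entries have joint covariance $\preceq I$. The mean of any convex function of $G$ is at most its mean for i.i.d. standard entries. Also $\mathbb P(\|G\|>\sqrt p+\sqrt q+x)\le e^{-x^2/2}$.
- **(F2)** (Bandeira & van Handel, 2016, with Gaussian concentration.) For a $d\times d$ matrix $F$, let $v(F)$ be the largest Euclidean norm of a row or column, plus $\max|F_{ij}|\sqrt{\log d}$. If $G$ has i.i.d. standard Gaussian entries, then $\|F\circ G\|_{L^4}\le Cv(F)$. For complex $F$, treat the real and imaginary parts separately.
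- **(F3)** (Tropp, 2012.) Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, with $\alpha I\preceq\mathbb EY\preceq\alpha'I$. Then $\mathbb P(\lambda_{\min}(Y)\le\alpha/2)\le re^{-\alpha/(8R)}$ and $\mathbb P(\|Y\|\ge6\alpha')\le re^{-\alpha'/R}$.
- **(F4)** (Davis & Kahan, 1970.) If $A\succeq0$ has rank $r$ and $\hat A$ is symmetric, their top-$r$ eigenprojectors differ in norm by at most $2\|\hat A-A\|/\lambda_r(A)$.

Throughout the appendix, $\Sigma=\Sigma_X$ and $b=b_*$.

## A. Analysis of the banded estimator

Covering a long interval by short ones gives $D(b')\le\lceil b'/b\rceil D(b)$ for $b'>0$. In particular $d\le d_{\rm eff}(1+b^{-1}\log\kappa)$. By (2.1) and $n_u\ge n_{\rm eff}$, both $n_ub^2$ and $n_ub$ are at least $n_{\rm eff}$. Hence
$$\frac d{n_u}\le L\varepsilon,\qquad\frac d{n_ub}\le L\varepsilon,\qquad\frac{\rho^2}{b^2}\le\varepsilon.\tag{A.1}$$
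Theorem 1 is trivial if $L\varepsilon>1$. In its proof we may therefore assume $\varepsilon\le1$ and $n_u\ge d$.

We work in an eigenbasis of $\Sigma$ and write $H_0=\log\Sigma=\mathrm{diag}(\ell_j)$ and $H=\log S$.

### A.1. Feature covariance

**Lemma 2** *If $n_u\ge d$, then $\|F\circ E\|_{L^4}\le Cv(F)/\sqrt{n_u}$ for every fixed $F$. In particular $\|E\|_{L^4}\le C\sqrt{d/n_u}$.*

**Proof** We decouple as in Levina & Vershynin (2012). Write $n_uE=Z^\top Z-n_uI$ with $Z$ standard Gaussian, and let $Z'$ be an independent copy. By Jensen's inequality we may replace $n_uE$ by
$$Z^\top Z-Z'^\top Z'=U^\top V+V^\top U,$$
where $U,V=(Z\pm Z')/\sqrt2$ are independent and standard. Given $V$, the entries of $U^\top V$ have joint covariance $\preceq\|V\|^2I$. Apply (F1), (F2) and $\|V\|_{L^4}\le C\sqrt{n_u}$. ∎

The next lemma is a deterministic form of the idea of Black et al. (2025).

**Lemma 3** *For symmetric $V$, let $V(s)=e^{isH_0}Ve^{-isH_0}$ and $a(t)=\|\int_0^tV(s)\,ds\|$. Then*
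$$\|e^{it(H_0+V)}-e^{itH_0}\|\le a(t)+16Q,\qquad Q=\sum_{j\ge1}2^ja(2^{-j}t)^2 .$$

**Proof** The left side is at most 2, so assume $Q<1/8$. Put
$$Y(t)=e^{it(H_0+V)}e^{-itH_0}-I,\qquad Y_1(t)=i\int_0^tV(s)\,ds,\qquad R(t)=\|Y(t)-Y_1(t)\|.$$
Since $Y'(t)=i(I+Y(t))V(t)$, we have $R(t)=O(t^2)$ as $t\to0$. Let $\tau$ denote conjugation by $e^{itH_0}$. The group law gives
$$Y(2t)=Y(t)+\tau(Y(t))+Y(t)\,\tau(Y(t)),\qquad Y_1(2t)=Y_1(t)+\tau(Y_1(t)).$$
Therefore $R(2t)\le2R(t)+2a(t)^2+2R(t)^2$. The numbers $x_j=2^jR(2^{-j}t)$ tend to zero and satisfy
$$x_{j-1}\le x_j+2^ja(2^{-j}t)^2+2^{-j}x_j^2 .$$
Fix $q\in(Q,1/8)$ and start at an index where $x_j\le q/2$. Downward induction gives $x_j\le q/2+q+4q^2\le2q$ at all smaller indices. Letting $q\downarrow Q$ gives $R(t)=x_0\le2Q$. ∎

**Proof of Lemma 1** Let $\Delta=S-\Sigma=\Sigma^{1/2}E\Sigma^{1/2}$ and $R_x=(\Sigma+x)^{-1}$. Start from $H-H_0=\int_0^\infty(R_x-(S+x)^{-1})\,dx$. The resolvent identity gives $H-H_0=V-V_2$, where
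$$V=\int_0^\infty R_x\Delta R_x\,dx,\qquad V_2=\int_0^\infty R_x\Delta(S+x)^{-1}\Delta R_x\,dx .$$

*Second-order term.* On $\Omega$ we have $\Delta(S+x)^{-1}\Delta\preceq\Delta S^{-1}\Delta\preceq2\|E\|^2\Sigma$. Since $\int_0^\infty R_x\Sigma R_x\,dx=I$, it follows that $\|V_2\|\le2\|E\|^2$. For $|t|\le1/b$, Duhamel's formula gives
$$\|e^{itH}-e^{it(H_0+V)}\|\le2\|E\|^2/b .$$
By Lemma 2 and (A.1), the right side has $L^2$ norm at most $CL\varepsilon$.

*First-order term.* We have
$$V_{ij}=E_{ij}\int_0^\infty\frac{\sqrt{\mu_i\mu_j}}{(\mu_i+x)(\mu_j+x)}\,dx,$$
and the integral is at most one by Cauchy–Schwarz. Thus $\int_0^tV(s)\,ds=F_t\circ E$ for a deterministic $F_t$ with
$$|(F_t)_{ij}|\le\min\{|t|,\ 2/|\ell_i-\ell_j|\}.$$
Group the $\ell_j$ into intervals of length $1/|t|$. Every row and column of $F_t$ then has squared norm at most $Ct^2D(1/|t|)$, and Lemma 2 yields
$$\|a(t)\|_{L^4}^2\le Ct^2\big(D(1/|t|)+\log d\big)/n_u .$$
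For $0<|t|\le1/b$ we have $D(1/|t|)\le\min\{d,\ 2d_{\rm eff}/(b|t|)\}$. Using $n_ub^2\ge n_{\rm eff}$, we get for such $t$ and all $j\ge0$
$$2^j\|a(2^{-j}t)\|_{L^4}^2\le C\,\frac{\min\{d_{\rm eff},\,2^{-j}d\}+2^{-j}\log d}{n_{\rm eff}} .$$
The term $j=0$ is at most $C\varepsilon$, and the sum over $j$ is at most $C\varepsilon\log d$. Lemma 3 and Minkowski's inequality now prove the claim for $|t|\le1/b$. For larger $|t|$, use $\|U^k-U_0^k\|\le k\|U-U_0\|$ for unitary $U,U_0$. ∎

**Lemma 4** *Let $J=S^{-1/2}\Sigma^{1/2}$. On $\Omega$, $\|J\|^2\le2$ and $\|J-I\|\le CL\|E\|$.*

**Proof** The first claim follows from $J^\top J=(I+E)^{-1}$. The formula $S^{-1/2}=\frac1\pi\int_0^\infty x^{-1/2}(S+x)^{-1}dx$ gives
$$J-I=-\frac1\pi\int_0^\infty x^{-1/2}(S+x)^{-1}S^{1/2}\,JE\,\Sigma R_x\,dx .$$
Let $s_-,s_+$ be the extreme eigenvalues of $S$, so that $s_+/s_-\le3\kappa$. We have $\|\Sigma R_x\|\le1$ and
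$$\|(S+x)^{-1}S^{1/2}\|\le\min\{s_-^{-1/2},\ x^{-1/2},\ s_+^{1/2}/x\}.$$
Splitting the integral at $s_-$ and $s_+$ bounds its norm by $(4+\log3\kappa)\|J\|\|E\|$. ∎

### A.2. The banding operator

Let $\psi(x)=\sqrt2\cos(\pi x)\mathbf 1\{|x|\le1/2\}$. Direct integration gives $K(u)=\int\psi(x)\psi(x+u)\,dx$. Hence $K(u)=\int e^{isu}\nu(ds)$ for the probability measure $\nu(ds)=|\hat\psi(s)|^2ds/2\pi$, whose second moment is $\int\psi'^2=\pi^2$. This gives two representations:
$$\Phi_H(Y)=\int e^{isH/b}\,Ye^{-isH/b}\,\nu(ds)=\int\psi(H/b-x)\,Y\,\psi(H/b-x)\,dx.\tag{A.2}$$
The first shows that $\Phi_H$ is a contraction in operator norm.

Let $\Pi_x$ be the spectral projector of $H/b$ onto $[x-\frac12,x+\frac12]$. There are at most $5d$ distinct such projectors. The second representation, Cauchy–Schwarz and $\int\psi^2=1$ give
$$\|\Phi_H(Y)\|\le\max_x\|\Pi_xY\Pi_x\|.\tag{A.3}$$

Define
$$\delta=\mathbf 1_\Omega\int\|e^{isH/b}-e^{isH_0/b}\|\,\nu(ds),\qquad\Omega'=\Omega\cap\{\delta<1/\pi\}.$$
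Lemma 1 gives $\|\delta\|_{L^2}\le C\eta$. By Markov's inequality, $\mathbb P(\Omega'^c)\le C(d/n_u+\eta^2)$.

**Lemma 5** *On $\Omega'$, every $\Pi_x$ has rank at most $2d_{\rm eff}$.*

**Proof** The Fourier representation of $K$ gives $\|K(H/b-x)-K(H_0/b-x)\|\le\delta<1/\pi$. We have $K\ge0$ everywhere and $K\ge1/\pi$ on $[-\frac12,\frac12]$, so $K(H/b-x)\succeq\Pi_x/\pi$. Thus $K(H_0/b-x)$ annihilates no nonzero vector in the range of $\Pi_x$. Its rank is at most $D(2b)\le2d_{\rm eff}$. ∎

### A.3. Method of moments

Let $k=\lfloor m/2\rfloor$, $\theta_t=\Sigma^{1/2}\beta_t$ and $w_t=\theta_t/\sqrt{\|\theta_t\|^2+\sigma^2}$. Given $\theta_t$, a whitened feature vector is $w_t$ times its standardized label, plus an independent $\mathcal N(0,I-w_tw_t^\top)$ vector. Consequently
$$\Sigma^{-1/2}a_t=\chi_tw_t+g_t,\qquad\Sigma^{-1/2}a_t'=\chi_t'w_t+g_t' .$$
Given $\theta_t$, the four variables $\chi_t,\chi_t',g_t,g_t'$ are independent. The first two are chi variables with $k$ degrees of freedom, and the last two are $\mathcal N(0,I-w_tw_t^\top)$.

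Let $Y,Y',G,G'$ have rows $\chi_tw_t$, $\chi_t'w_t$, $g_t$, $g_t'$. Then $\Sigma^{-1/2}\hat M\Sigma^{-1/2}=A+\frac12(\Xi+\Xi^\top)$, where
$$A=\frac1T\sum_t\chi_t\chi_t'w_tw_t^\top=\frac{Y^\top Y'}T,\qquad\Xi=\frac{G^\top(Y'+G')+Y^\top G'}T .$$
Note that $A=PAP$.

**Lemma 6** *With probability at least $1-C/N$, we have $A\succeq c(k/r)P$ and $\|Y\|^2,\|Y'\|^2\le CTk/r$. On this event $\|A\|\le Ck/r$.*

**Proof** Write $\theta=\Gamma^{1/2}\alpha$ with $\alpha$ standard Gaussian on the range of $P$, and put $\zeta=\|\alpha\|^2/r$. Then $\zeta\le\|\theta\|^2+\sigma^2\le2\zeta+1$. Rotation invariance of $\alpha$ gives
$$\frac crP\preceq\mathbb E\Big[\frac\zeta{2\zeta+1}\Big]\Gamma\preceq\mathbb Eww^\top\preceq\Gamma\preceq\frac2rP .$$
The matrices $\min\{\chi_t\chi_t',k\}\,w_tw_t^\top$ have norm at most $k$ and mean $\succeq c(k/r)P$. By (F3), the first claim fails with probability at most $re^{-cT/r}$.

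Next, all $\chi_t^2,\chi_t'^2$ are at most $R=Ck\log N$ except with probability $1/N$. Apply (F3) to $\min\{\chi_t^2,R\}\,w_tw_t^\top$ and to its primed version. The second claim then fails with additional probability at most $2re^{-cT/(r\log N)}$. Since $T\ge Cr\log^2N$, all these probabilities are $O(1/N)$. ∎

**Lemma 7** *Condition on $S$ and on all $\theta_t,\chi_t,\chi_t'$, such that $\Omega'$ and the event of Lemma 6 hold. Then $\|\Phi_H(J\Xi J^\top)\|_{L^2}\le C(k/r)\sqrt\varepsilon$.*

**Proof** Let $O$ be an orthonormal basis of the range of $\Pi_x$ and put $W=J^\top O$. Then $\|W\|^2\le2$, and $W$ has $p\le2d_{\rm eff}$ columns. The matrices $GW$ and $G'W$ are independent, and each has independent centered Gaussian rows of covariance $\preceq2I$.

Apply (F1) to $G'W$, to $(YW)^\top G'W$, and, given $G'$, to $(GW)^\top(Y'+G')W$. With probability at least $1-3e^{-z^2/2}$,
$$\|\Pi_xJ\Xi J^\top\Pi_x\|\le\frac CT(\sqrt p+z)\big(\sqrt{Tk/r}+\sqrt T+\sqrt p+z\big).$$
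Take a union bound over the at most $5d$ projectors, integrate the tail, and use (A.3). With $\bar d=d_{\rm eff}+\log d$, this gives
$$\frac rk\,\|\Phi_H(J\Xi J^\top)\|_{L^2}\le C\Big(\sqrt{\frac{\bar dr}{Tk}}+\sqrt{\frac{\bar dr^2}{Tk^2}}+\frac{\bar dr}{Tk}\Big).$$
The right side is at most $C\sqrt\varepsilon$, because $1/n_{\rm eff}=r/(Tm)+r^2/(Tm^2)$, $k\ge m/3$ and $\varepsilon\le1$. ∎

### A.4. Overall error

**Proof of Theorem 1** Work on $\Omega'$ and the event of Lemma 6. Let $H_1=PH_0P+P^\perp H_0P^\perp$. Then $\|H_0-H_1\|=\|PH_0P^\perp\|\le\rho$, so
$$\|e^{isH_0/b}-e^{isH_1/b}\|\le|s|\rho/b .$$
Since $H_1$ commutes with $P$, (A.2) shows that $A_1=\Phi_{H_1}(A)$ has the same range as $P$ and satisfies $A_1\succeq c(k/r)P$.

The matrix diagonalized by Algorithm 1 is $\hat A=\Phi_H\big(J(A+\frac12(\Xi+\Xi^\top))J^\top\big)$. By (A.2) and Lemma 4,
$$\begin{aligned}\|\hat A-A_1\|&\le\|JAJ^\top-A\|+\|\Phi_H(A)-\Phi_{H_1}(A)\|+\|\Phi_H(J\Xi J^\top)\|\\&\le C\,\frac kr\Big(L\|E\|+\delta+\frac\rho b\Big)+\|\Phi_H(J\Xi J^\top)\| .\end{aligned}$$
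By (F4), $\|\hat U\hat U^\top-P\|\le C(r/k)\|\hat A-A_1\|$. Moreover $\Sigma^{1/2}\Lambda^\top=J^\top\hat U$, so $\|P_\Lambda-\hat U\hat U^\top\|\le\|J-I\|$.

Off the two events the error is at most one. Combining these bounds with Lemma 7 and (A.1),
$$\mathbb E\|P_\Lambda-P\|^2\le C\Big(L^2\frac d{n_u}+\eta^2+\varepsilon+\frac1N\Big)\le C\big(L^3\varepsilon+\varepsilon^2\log^2d\big).\qquad∎$$

## B. Analysis of the lower bound

This section proves Theorem 2. Inequality (2.1) fails at $b/2$, and $D(b/2)\ge d_{\rm eff}/2$. So at least one of the following holds:
$$\text{(I)}\ \ b^2\le8n_{\rm eff}/n_u,\qquad\qquad\text{(II)}\ \ b^2\le16\rho^2n_{\rm eff}/d_{\rm eff}.$$
In case (I), where $b\le3$, we rotate the tasks and the features together. In case (II) we rotate only the tasks.

### B.1. Construction

Choose $q$ disjoint blocks of $w\le d_{\rm eff}$ indices, each with log-eigenvalues in an interval of length $b$. Also choose an integer $1\le s\le w/2$ with $qs\le r$ and $d-qw\ge r-qs$. We use two such choices.

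- For the first claim, take $q=s=1$ and $w=\max\{2,\lceil d_{\rm eff}/2\rceil\}$.
- For a spread spectrum, take consecutive blocks of size $w=\lfloor d_{\rm eff}/16\rfloor$. They fit in intervals of length $b$ because $d_{\rm eff}\le1+2db$. Put $q=\min\{r,\lfloor d/(2w)\rfloor\}$ and $s=\min\{\lfloor r/q\rfloor,\lfloor w/2\rfloor\}$. Then $qs\ge r/3$.

Let $\Sigma_0=\mathrm{diag}(\mu)$. Let $P_0$ project onto $s$ coordinates of each block and $r-qs$ coordinates outside the blocks. Put $p=w-s$ and $n=qps$.

For a suitable constant $C_0$, at least 99% of the matrices in $\{\pm1\}^{p\times s}$ have norm at most $C_0\sqrt p$. Hence there are at least $0.99^n2^n$ tuples $B=(B_1,\dots,B_q)$ of such matrices. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Greedy selection therefore gives a set $\mathcal B$ of at least $e^{n/10}$ tuples with pairwise Hamming distances at least $n/4$.

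Let $\phi^2=c_1\min\{1,w/n_{\rm eff}\}$ for a small constant $c_1$. Let $\Theta_B$ vanish outside the blocks and equal
$$\frac\phi{\sqrt p}\begin{pmatrix}0&-B_l^\top\\B_l&0\end{pmatrix}$$
on block $l$. Set $Q_B=e^{\Theta_B}$ and $P_B=Q_BP_0Q_B^\top$. Then $\|\Theta_B\|\le C_0\phi$, and for distinct $B,B'\in\mathcal B$,
$$2\phi^2qs\le\|\Theta_B-\Theta_{B'}\|_F^2\le8\phi^2qs .$$

At a skew-symmetric $\Theta$, the derivative of $\Theta\mapsto e^\Theta P_0e^{-\Theta}$ in direction $\dot\Theta$ differs from $\dot\Theta P_0-P_0\dot\Theta$ by at most $8\|\Theta\|\|\dot\Theta\|_F$ in Frobenius norm. For $\dot\Theta=\Theta_B-\Theta_{B'}$, this commutator has Frobenius norm $\|\dot\Theta\|_F$. Thus, for small $c_1$,
$$\|P_B-P_{B'}\|_F^2\ge\phi^2qs,\qquad\Delta^2:=\|Q_B-Q_{B'}\|_F^2\le8\phi^2qs.\tag{B.1}$$

Model $B$ has $\sigma=1$, $\Gamma=P_B/r$, and feature covariance
$$\Sigma_B=Q_B\Sigma_0Q_B^\top\ \text{ in case (I)},\qquad\Sigma_B=\Sigma_0\ \text{ in case (II)}.$$
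In case (I) the model is exactly aligned. In case (II), $P_0$ commutes with $\log\Sigma_0$, and on each block $\log\Sigma_0$ is within $b$ of a scalar. The misalignment is therefore at most $2b\|P_B-P_0\|\le Cb\phi\le\rho$ for small $c_1$. So all the models belong to $\mathcal F(\mu,r,\rho)$.

### B.2. Divergences

In case (I), rescale each block, and each remaining coordinate, by a fixed scalar so that $e^{-b}I\preceq\Sigma_0\preceq I$. This rescaling commutes with every $Q_B$ and changes neither the divergences nor the error. For $|\gamma|\le1$ we then have $\|\Sigma_0^\gamma-I\|\le Cb$, and hence
$$\|\Sigma_B^\gamma-\Sigma_{B'}^\gamma\|_F\le Cb\Delta.\tag{B.2}$$
Bounding the Kullback–Leibler divergence by its symmetrization gives
$$\mathrm{KL}\big(\mathcal N(0,M)\,\|\,\mathcal N(0,M')\big)\le\tfrac12\|M^{-1}\|\|M'^{-1}\|\|M-M'\|_F^2.\tag{B.3}$$
So each feature vector contributes at most $Cb^2\Delta^2$ in case (I), and nothing in case (II).

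Now consider the labels of one task given its design $X=Z\Sigma_B^{1/2}$, where $Z$ is standard Gaussian under model $B$. Let $U_0$ be an orthonormal basis of the range of $P_0$, and put
$$F=Q_BU_0,\qquad F'=\Sigma_B^{1/2}\Sigma_{B'}^{-1/2}Q_{B'}U_0 .$$
Under the two models, the labels are $ZF\alpha/\sqrt r$ and $ZF'\alpha/\sqrt r$ plus standard Gaussian noise, with $\alpha\sim\mathcal N(0,I_r)$. In both cases $\|F-F'\|_F\le C\Delta$ and $\|F'\|\le C$. We bound the expected conditional divergence in two ways.

1. Revealing $\alpha$ gives the bound $m\|F-F'\|_F^2/(2r)\le Cm\Delta^2/r$.
2. Let $M=(FF^\top-F'F'^\top)/r$. Then (B.3) gives the bound
$$\mathbb E\|ZMZ^\top\|_F^2=m(\mathrm{tr}\,M)^2+m(m+1)\|M\|_F^2 .$$
Here $\|M\|_F\le C\Delta/r$. The trace is $\frac1r\mathrm{tr}\big(P_{B'}(I-\Sigma_{B'}^{-1/2}\Sigma_B\Sigma_{B'}^{-1/2})\big)$. It vanishes in case (II), and by (B.2) its absolute value is at most $Cb\Delta$ in case (I).

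We have $T\min\{m/r,\,m^2/r^2\}\le2n_{\rm eff}$, and in case (I) also $(N+n_u)b^2\le16n_{\rm eff}$. The divergence between the laws of all the data is therefore at most
$$Cn_{\rm eff}\Delta^2\le Cc_1\,qsw\le\tfrac18\log|\mathcal B|\tag{B.4}$$
for small $c_1$.

### B.3. From testing to estimation

By (B.4), every test for $B$ errs with probability at least $1/5$ under some model. This follows from Fano's inequality if $|\mathcal B|\ge3$, and from Pinsker's inequality if $|\mathcal B|=2$.

Given an estimator $\Lambda$, we define a projector $\hat P$ that does not depend on the unknown $B$. In case (II), take $\hat P=P_\Lambda$. In case (I), let $\hat P$ project onto the range of $\Lambda^\top$ in the rescaled coordinates. There $P_B$ commutes with $\Sigma_B$, so
$$P_B^\perp\hat P=\Sigma_B^{-1/2}P_B^\perp P_\Lambda\Sigma_B^{1/2}\hat P .$$
In both cases, the distance from $\hat P$ to $P_B$ is at most $C$ times the distance from $P_\Lambda$ to $P_B$, in operator and in Frobenius norm.

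Apply the testing bound to the rule that selects the $P_B$ nearest to $\hat P$. For $q=s=1$, the differences $P_B-P_{B'}$ have rank two, so (B.1) gives squared operator separation at least $\phi^2/2$. For the spread construction it gives squared Frobenius separation at least $\phi^2r/3$. Since $w\asymp d_{\rm eff}$, both claims of Theorem 2 follow. ∎

## C. Analysis of few-shot learning

**Proof of Theorem 3(a)** Condition on $\Lambda$ and $\beta$, and let $a=\|P_\Lambda^\perp\Sigma^{1/2}\beta\|^2$. The label is a linear function of $\Lambda x$ plus independent Gaussian noise of variance $a+\sigma^2$. By the formula for the mean of an inverse Wishart matrix, least squares has excess risk
$$a+(a+\sigma^2)\frac r{n_{\rm fs}-r-1}\le2a+\frac{2r}{n_{\rm fs}} .$$
Finally $\mathbb E_\beta\,a=\mathrm{tr}(P_\Lambda^\perp\Gamma)\le2\|P_\Lambda-P\|^2$. Apply Theorem 1. ∎

**Proof of Theorem 3(b)** Let $\mathcal R$ be the learner's worst-case excess risk, and use the spread construction of Sec. B. Even when the model is known, the Bayes risk is $\mathbb E\,\mathrm{tr}(rI_r+Z^\top Z)^{-1}$ for a standard Gaussian $n_{\rm fs}\times r$ matrix $Z$. Jensen's inequality gives $\mathcal R\ge r/(r+n_{\rm fs})$.

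For the other term, we turn the learner into a subspace estimator. Add $25r$ tasks with $n_{\rm fs}$ samples each to the data. By the first label bound in Sec. B.2, their labels add at most $Cn_{\rm fs}\Delta^2\le Cn_{\rm eff}\Delta^2$ to the divergence. They also add $25rn_{\rm fs}\le25N$ feature vectors. So (B.4), and with it the Frobenius bound of Theorem 2, remains valid after decreasing $c_1$.

Normalize $\mu_1=1$, and note that $\kappa\le e^2$. Run the learner on each added task. Collect the estimates as the columns of $\hat M_0$ and the true task vectors as the columns of $M_0$. Then
$$\mathbb E\|\hat M_0-M_0\|_F^2\le25\kappa r\mathcal R .$$
Let $\hat P$ project onto the top $r$ left singular vectors of $\hat M_0$, and let the rows of $\Lambda$ span its range. Since $M_0$ has rank $r$,
$$\|P_\Lambda^\perp\Sigma^{1/2}M_0\|_F\le\|\hat P^\perp M_0\|_F\le\|\hat P^\perp\hat M_0\|_F+\|\hat M_0-M_0\|_F\le2\|\hat M_0-M_0\|_F .$$

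Now $\Sigma^{1/2}M_0=FG/\sqrt r$, where $FF^\top=P$ and $G$ is a standard Gaussian $r\times25r$ matrix. The standard bound $\mathbb P(\sigma_r(G)<4\sqrt r-x)\le e^{-x^2/2}$ shows that $\sigma_r(G)\ge\sqrt r$ with probability at least $1-e^{-9/2}$. On this event the left side above is at least $\|P_\Lambda^\perp P\|_F$.

By Markov's inequality, $\frac1{2r}\|P_\Lambda-P\|_F^2\le C\mathcal R$ with probability at least $0.9$ under every model $B$. Under some model $B$, the same quantity is at least $c\min\{1,d_{\rm eff}/n_{\rm eff}\}$ with probability at least $1/5$. These two events intersect, so $\mathcal R\ge c\min\{1,d_{\rm eff}/n_{\rm eff}\}$. Together with the first paragraph, this proves the claim. ∎
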